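# Vanishing Threshold Diversity Optimizes Speed and Accuracy in Large Bayesian Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much diversity does a group need to decide as quickly and accurately as it can? We answer this question for a clique of $N$ Bayesian agents who rapidly sample independent drift-diffusion evidence of equal quality, observe one another's irreversible choices, and use constant, symmetric, publicly known thresholds. For each fixed error rate $\varepsilon\in(0,1/2)$, we find the least mean decision time over all assignments of thresholds as $N\to\infty$. It is asymptotic to $c(\varepsilon)/N$, where $c(\varepsilon)$ is explicit and $c(\varepsilon)\sim1/\varepsilon$ for small $\varepsilon$. Two thresholds whose ratio tends to one attain this optimum. Conversely, in every asymptotically optimal population, all but $o(N)$ agents have asymptotically the same threshold. Yet in mean time $O(1/N)$, identical agents cannot bring the limiting error below $1/4$, and populations whose rescaled thresholds have an atomless limit cannot beat chance. These results follow from a structural theorem: on this time scale, whatever the thresholds, at most one wave of decisions carries non-negligible information.

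---

Members of a group often learn what others know only by seeing what they do [1,2]. Someone must then act on little evidence before the rest can act on more. The speed and accuracy of the group depend on how readily each member commits.

Karamched *et al.* [3] studied this problem in a clique of rational evidence accumulators. They found that about half of a large homogeneous group follows a wrong first choice. Using asymptotic calculations and simulations, they showed that a hasty minority can absorb this risk and reveal the better option to a cautious majority. Their simulations showed similar benefits for other threshold distributions.

Which population is best, and how well does it perform? It is natural to expect that many levels of caution are better than two, since each level could learn from those below it. Testing this expectation requires control of arbitrarily long sequences of decisions and informative silences.

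We solve the optimization problem for large cliques with constant, known thresholds and a fixed error rate. In the best populations nearly everyone has nearly the same threshold. A vanishing fraction of slightly hastier agents triggers a single wave, and the small difference in thresholds sets the size of that wave. No finer hierarchy does better to leading order.

## Model description

*Evidence and decisions.* A clique of $N$ agents chooses between equally likely hypotheses $H^+$ and $H^-$. Under $H^\pm$, the log likelihood ratio (LLR) of agent $i$'s private evidence follows the drift-diffusion model [4],
$$
dy_i=\pm\,dt+\sqrt2\,dW_i,\qquad y_i(0)=0,
$$
where the $W_i$ are independent Wiener processes. We write $\mathbb P_\pm$ for the two laws and $\mathbb P$ for their average. Agent $i$ has a threshold $\theta_i>0$. The *profile* $(\theta_1,\dots,\theta_N)$ is known to everyone, as in the omniscient case of Ref. [3]. It may depend on $N$ in any way.

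Decisions are made in rounds at times $t_1\le t_2\le\cdots$, with $t_0=0$ and $t_1=\delta$. In each round, every undecided agent computes her *belief*, the LLR given her own evidence and the outcomes of all earlier rounds. She irreversibly chooses $H^+$ if her belief is at least $\theta_i$, and $H^-$ if it is at most $-\theta_i$. If anyone decides in round $n$, then $t_{n+1}=t_n$. Otherwise $t_{n+1}=t_n+\delta$.

Thus waves follow one another instantly until one is empty, as in Ref. [3]. The positive sampling step makes the process well defined after the first cascade, when silence becomes informative. **We assume throughout that $0<\delta\le N^{-2}$.** All estimates are uniform in such $\delta$, so the step can shrink arbitrarily fast.

*Belief updates.* Let $\mathcal G_n$ be the public history after round $n$. Each possible history is a product event $B_1\times\cdots\times B_N$, where $B_i$ concerns only the path of $y_i$ up to time $t_n$. Define
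$$
\ell_{i,n}=\ln\frac{\mathbb P_+(B_i)}{\mathbb P_-(B_i)},\qquad L_n=\sum_i\ell_{i,n}.
$$
Then $L_n$ is the public LLR, and the belief of agent $i$ in round $n+1$ is
$$
y_i(t_{n+1})+L_n-\ell_{i,n}. \tag{1}
$$
Both facts follow by induction. The product form gives (1), and (1) shows that the next round imposes a separate condition on each path. In particular, the paths remain independent given the hypothesis and the history. This additive structure is that of Refs. [3,5].

*Performance.* Let $T_i$ be the decision time of agent $i$, and let $\bar T=N^{-1}\sum_i\mathbb E\,T_i$. Let $\bar\varepsilon$ be the expected fraction of wrong decisions. Let $\mathcal A(t)$ be the expected fraction of agents who have decided correctly by time $t$.

## The speed-accuracy frontier

Write $\varphi$ for the standard normal density and $Q$ for its upper tail. Set
$$
I(p)=\frac{\varphi(Q^{-1}(p))^2}{p(1-p)},\qquad I(0)=I(1)=0.
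$$
This is the Fisher information about a Gaussian mean obtained by learning whether one sample exceeds a level that it exceeds with probability $p$ [6]. Define
$$
\mathcal E(c)=\min_{0\le p\le1}\left[\frac p2+(1-p)\,Q\!\left(\sqrt{cI(p)/2}\right)\right]. \tag{2}
$$
The bracket describes a single wave at time $c/N$. A fraction $p$ of the agents join it and do no better than chance. The others decide by counting them. Lemma 1 shows that for $c>0$ the minimizer $p_c$ is unique and lies in $(0,1/2)$. We put $z_c=Q^{-1}(p_c)>0$.

**Theorem 1 (Frontier).** *Fix $c>0$ and let $N\to\infty$.*

*(i) Every sequence of profiles satisfies $\limsup\mathcal A(c/N)\le1-\mathcal E(c)$. If $\limsup N\bar T\le c$, then also $\liminf\bar\varepsilon\ge\mathcal E(c)$.*

*(ii) Give $\lceil N/\ln N\rceil$ agents the threshold $\theta_{\min}$ and all others the threshold $\theta_{\max}$, where*
$$
\theta_{\min}=\sqrt{\frac{4c\ln N}{N}},\qquad
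\theta_{\max}=\theta_{\min}\left(1+\frac{z_c}{\sqrt{2\ln N}}\right). \tag{3}
$$
*Then $N\bar T\to c$ and $\bar\varepsilon\to\mathcal E(c)$. Moreover, $\mathcal A(c'/N)\to1-\mathcal E(c)$ for every $c'>c$.*

The function $\mathcal E$ decreases continuously and strictly from $1/2$ to $0$. Hence, for each fixed $\varepsilon\in(0,1/2)$,
$$
\inf\{\bar T:\ \bar\varepsilon\le\varepsilon\}=\frac{c(\varepsilon)+o(1)}{N},\qquad c(\varepsilon)=\mathcal E^{-1}(\varepsilon).
$$
Lemma 1 also gives $c(\varepsilon)\sim1/\varepsilon$ as $\varepsilon\to0$. For comparison, an observer of all private evidence has error $Q(\sqrt{c/2})$ at time $c/N$. The best population works on the same time scale as this observer, but its error decays like $1/c$ rather than exponentially.

**Theorem 2 (How much diversity).** *Fix $c>0$, and consider a sequence of profiles with $\limsup N\bar T\le c$.*

*(i) If all agents have the same threshold, then*
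$$
\liminf\bar\varepsilon\ge\tfrac14+\tfrac12Q\big(\sqrt{c/\pi}\big)>\mathcal E(c).
$$

*(ii) If $\bar\varepsilon\to\mathcal E(c)$, there are numbers $\hat\theta_N$ with $\sqrt N\hat\theta_N\to\infty$ such that all but $o(N)$ thresholds lie within $o(N^{-1/2})$ of $\hat\theta_N$.*

*(iii) If, for some scale factors $a_N>0$, the empirical distribution of the $\theta_i/a_N$ converges weakly to an atomless probability distribution, then $\bar\varepsilon\to1/2$.*

The lower bounds rest on the following description of the dynamics. Fix $C>0$, and stop the process after the last round that occurs by time $C/N$.

**Theorem 3 (One informative wave).** *For every sequence of profiles there are stopping times $\rho$ of the stopped public history such that, in probability,*
$$
\max_{n\le\rho}|L_n|\to0,\qquad \max_{n>\rho}|L_n-L_{\rho+1}|\to0.
$$

The idea is that the public belief uses up the thresholds it passes. Once it retreats slightly, no undecided agent is near a threshold and decisions stop. A martingale cannot travel far in small steps without retreating, so progress requires a large jump. That jump lands at a random place, and there are too few agents to prepare another large jump at all the places where it might land.

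We first record the properties of (2). Put
$$
F(x)=\tfrac12-Q\big(\sqrt{x/2}\big),\qquad g(c,p)=(1-p)F(cI(p)),
$$
and let $g(c)=\max_pg(c,p)=\frac12-\mathcal E(c)$. The function $F$ is increasing and concave.

**Lemma 1.** *The function $I$ is strictly concave. For $c>0$, the maximizer $p_c$ is unique and lies in $(0,1/2)$. The function $g$ is continuous and strictly increasing. For each $c>0$ there is $\beta\in(0,1/2]$ with*
$$
g(x)\le g(c)(x/c)^\beta\qquad(x\ge0). \tag{4}
$$
*Finally, $\mathcal E(c)\sim1/c$ as $c\to\infty$.*

*Proof.* Let $z=Q^{-1}(p)$ and $G(p)=\varphi(z)^2$. Then $G(0)=G(1)=0$, $G''=2z^2-2$, and $G''''=4(1+z^2)/\varphi(z)^2>0$. In terms of divided differences, $-I(p)=G[0,1,p]$. The second divided difference of $-I$ at three interior points is therefore $G[0,1,p_1,p_2,p_3]$, which is positive by the mean value theorem for divided differences. So $I$ is strictly concave. By symmetry its maximum is $I(1/2)=2/\pi$.

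Next,
$$
\frac{xF'(x)}{F(x)}=\frac12\left(\int_0^1e^{x(1-u^2)/4}\,du\right)^{-1}
$$
decreases in $x$ and lies in $(0,1/2)$. Thus $a\mapsto\ln F(e^a)$ is concave, with slope in $(0,1/2)$. It follows that $\ln g(e^a,p)$ is jointly concave in $(a,p)$ and strictly concave in $p$. Its $p$-derivative at $1/2$ is negative, which proves the claims about $p_c$. Maximizing over $p$ shows that $\ln g(e^a)$ is concave and strictly increasing, with slopes at most $1/2$. A supporting line gives (4). Continuity follows from that of $g(c,p)$.

As $p\to0$ we have $I(p)\sim2p\ln(1/p)$. At $p=k/c$, the $Q$ term in (2) is therefore $c^{-k/2+o(1)}$. For $k>2$ this gives $\mathcal E(c)\le(k/2+o(1))/c$. For $k<2$ it rules out all $p\le k/c$, since $I$ increases near zero. Hence $p_c\sim2/c$ and $\mathcal E(c)\sim1/c$. ∎

## Decisions in large groups

### a. A single round

Fix $C>0$ and put $\tau=C/N$. Let $n_*$ be the last round with $t_n\le\tau$. It is a bounded stopping time, and we hold $\mathcal G_n$ and $t_n$ constant after it. Constants below may depend on $C$, but not on the profile or on $\delta$. We take $N$ large.

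Let $\mathbb P_0$ be the law under which every $y_i$ has zero drift, with the decision rules unchanged. Write $Y_i=y_i(\tau)$. On $[0,\tau]$, the density of $\mathbb P_\pm$ with respect to $\mathbb P_0$ is $\prod_ie^{\pm Y_i/2-\tau/4}$. By Cauchy–Schwarz,
$$
\mathbb P_\pm(D)\le e^{C/4}\,\mathbb P_0(D)^{1/2} \tag{5}
$$
for every event $D$ determined by time $\tau$. Convergence in probability therefore transfers from $\mathbb P_0$ to $\mathbb P$. We write $o_P(1)$ for a quantity that tends to zero in probability.

Define
$$
m_{i,n}=\mathbb E_0[Y_i\mid\mathcal G_n],\qquad
\Delta_{i,n}=m_{i,n+1}-m_{i,n},\qquad
v_{i,n}=\mathbb E_0[\Delta_{i,n}^2\mid\mathcal G_n],
$$
and denote their sums over $i$ by $m_n$, $\Delta_n$ and $v_n$. Given $\mathcal G_n$, the $\Delta_{i,n}$ are independent. So $m_n$ is a $\mathbb P_0$-martingale with $m_0=0$ and conditional step variances $v_n$. For every stopping time $S$,
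$$
\mathbb E_0\sum_{n<S}v_n=\sum_i\mathbb E_0m_{i,S}^2=\mathbb E_0m_S^2\le2C,\qquad
\mathbb E_0m_S^4\le12C^2. \tag{6}
$$

Set
$$
r=10N^{-1/2}\ln N,\qquad R=N^{-1/3},\qquad Y_i^*=\max_{t\le\tau}|y_i(t)|.
$$
Note that $Nr^3=o(R)$. Call the history at $n$ *regular* if $\mathbb E_0[e^{\sqrt NY_i^*}\mid\mathcal G_n]\le N^3$ for every $i$. At a regular history,
$$
\mathbb E_0[e^{2Y_i^*};\,Y_i^*>r\mid\mathcal G_n]\le2N^{-7},\qquad
\mathbb E_0[|Y_i|^ke^{|Y_i|}\mid\mathcal G_n]=O(r^k)\quad(k\le6). \tag{7}
$$
Let $\Gamma$ be the event that every $Y_i^*\le r$. Let $\Omega$ be the event that $\Gamma$ holds and the history is regular at every round. The mean of $e^{\sqrt NY_i^*}$ depends only on $C$, so Doob's inequality and a union bound give $\mathbb P_0(\Omega^c)=O(N^{-2})$.

An agent who decides with belief $b$ is wrong with conditional probability $\psi(b)=1/(1+e^{|b|})$. In particular, $\bar\varepsilon\le1/2$.

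**Lemma 2.** *The following hold uniformly over regular histories.*

*(a) We have $\ell_{i,n}=m_{i,n}+O(r^3)$ and $|L_n-m_n|\le R$. If $Y_i^*\le r$, the belief of agent $i$ in round $n+1$ is within $R$ of $m_n$.*

*(b) If $k$ of the $2N$ numbers $\pm\theta_i$ lie within $R$ of $m_n$, then $v_n=O(kr^2+N^{-6})$.*

*(c) If $v_n>N^{-2/7}$, the conditional distribution function of $\Delta_n$ under $\mathbb P_0$ differs from that of $\mathcal N(0,v_n)$ by $O(N^{-1/15})$.*

*(d) We have $\mathbb E_\pm[\psi(\Delta_n)\mid\mathcal G_n]=Q(\sqrt{v_n}/2)+o(1)$.*

*Proof.* (a) We have
$$
\ell_{i,n}=\ln\mathbb E_0[e^{Y_i/2}\mid\mathcal G_n]-\ln\mathbb E_0[e^{-Y_i/2}\mid\mathcal G_n].
$$
Expand using (7). The second-order terms cancel, leaving $m_{i,n}+O(r^3)=O(r)$. Now sum over $i$ and use (1).

(b) By (7), $v_{i,n}=O(r^2)$ for every agent. If neither of $\pm\theta_i$ is within $R$ of $m_n$, then (a) shows that agent $i$ has the same outcome on all paths with $Y_i^*\le r$. By Jensen's inequality and (7), the other outcomes contribute $O(N^{-7})$ to $v_{i,n}$. The same bound holds for the main outcome, because $\Delta_{i,n}$ has mean zero.

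(c) The third absolute moments of the $\Delta_{i,n}$ sum to $O(Nr^3)$. The Berry–Esseen theorem gives an error $O(Nr^3N^{3/7})=O(N^{-1/15})$.

(d) Given the history, the law of path $i$ under $\mathbb P_\pm$ has density $1\pm(Y_i-m_{i,n})/2$ with respect to its law under $\mathbb P_0$, up to a remainder of $L^2$ norm $O(r^2)$. Under $\mathbb P_\pm$, the variable $\Delta_{i,n}$ therefore has mean $\pm v_{i,n}/2+O(r^3)$, variance $v_{i,n}+O(r^3)$, and third absolute moment $O(r^3)$.

Replace these summands one at a time by normal variables with the same means and variances. This changes the expectation of any function with bounded third derivative by $O(Nr^3)$. Since $\psi$ is Lipschitz, it is a uniform limit of such functions. We may thus replace $\Delta_n$ by $\mathcal N(\pm v_n/2,v_n)$ at a cost $o(1)$. An observation from this pair of normal laws equals its own LLR. The mean of $\psi$ is therefore the Bayes error of the pair, which is $Q(\sqrt{v_n}/2)$. ∎

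### b. Only one wave is informative

Say that the process is *stalled* at $n$ if
$$
\min_{k\le n}m_k+3R\le m_n\le\max_{k\le n}m_k-3R.
$$

**Lemma 3.** *On $\Omega$, if the process is stalled at $n$, then nobody decides in rounds $n+1,\dots,n_*$, and $|m_k-m_n|\le R$ for all $k\ge n$.*

*Proof.* Suppose agent $i$ is undecided after round $n$. By Lemma 2(a), $|m_k|<\theta_i+R$ for all $k<n$. Since the process is stalled, $|m_n|<\theta_i-2R$.

Let $B^k$ be the history realized at round $k$. We show by induction that $B^k\supset B^n\cap\Gamma$ for $k\ge n$. If this holds at $k$, then $\mathbb P_0(B^k\mid B^n)\ge1-2N^{-6}$ by (7). Cauchy–Schwarz and (7) give $|m_k-m_n|=O(N^{-2})\le R$. Throughout $B^k\cap\Gamma$, all beliefs in round $k+1$ are then within $2R$ of $m_n$, so nobody decides. The realized paths belong to this event. Hence $B^{k+1}\supset B^k\cap\Gamma$, which completes the induction. ∎

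Let $\zeta$ be the first $n$ at which the process is stalled, the history is irregular, or $n=n_*$. We next show that small steps cannot add up to a large change.

**Lemma 4.** *Let $N^{-1/7}\le w\le1$, and let $S\le\zeta$ be a stopping time. Let $S'$ be the first $n\ge S$ with $v_n>w^2$ or $n=\zeta$. Then*
$$
\mathbb P_0\Big(\max_{S\le n\le S'}|m_n-m_S|>w^{1/8}\Big)=O(w^{1/8}).
$$

*Proof.* Let $J=\max_n|\Delta_n|\mathbf 1\{v_n\le w^2\}$. Conditional independence gives
$$
\mathbb E_0[\Delta_n^4\mid\mathcal G_n]\le3v_n^2+\sum_i\mathbb E_0[\Delta_{i,n}^4\mid\mathcal G_n].
$$
By Burkholder's inequality,
$$
\mathbb E_0\sum_n\Delta_{i,n}^4\le\mathbb E_0\Big(\sum_n\Delta_{i,n}^2\Big)^2=O(\mathbb E_0Y_i^4)=O(N^{-2}).
$$
Together with (6), this yields $\mathbb E_0J^4\le6Cw^2+O(1/N)=O(w^2)$.

Put $b=w^{1/4}$, so that $b\ge3R$, $\mathbb P_0(J>b)=O(w)$, and $\mathbb E_0J=O(b)$. We may assume $w^{1/8}\ge8b$, since otherwise $w$ is bounded below and the claim is trivial. We treat upward excursions; downward ones are handled in the same way.

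Let $U$ be the first $n\in[S,S']$ with $m_n\ge m_S+3b$. Let $V$ be the first $n\in[U,S']$ with $m_n\le m_U-b$ or $m_n>m_S+w^{1/8}$. Set either time equal to $S'$ if there is no such $n$. The difference $m_V-m_U$ has mean zero and is at least $-b-J$. Therefore
$$
\mathbb E_0(m_V-m_U)^+=O(b). \tag{8}
$$

Suppose that $J\le b$ and that $m_n$ exceeds $m_S+w^{1/8}$ for some $n\in[S,S']$. Then $m_S+3b\le m_U\le m_S+4b$. If $m_V\le m_U-b$, then also $m_V\ge m_S+b$, so the process is stalled at $V$. This would give $S'=V$, before the level has been exceeded. We conclude that $m_V-m_U\ge w^{1/8}-4b\ge w^{1/8}/2$. By (8), this has probability $O(b/w^{1/8})=O(w^{1/8})$. ∎

**Lemma 5.** *For fixed $\eta\in(0,1)$, the $\mathbb P_0$-probability that $v_n>\eta^2$ for two different indices $n<\zeta$ tends to zero.*

*Proof.* Put $w=N^{-1/7}$. Call $n<\zeta$ *large* if $v_n>\eta^2$, and *medium* if $w^2<v_n\le\eta^2$. Constants in this proof may depend on $\eta$.

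By Lemma 2(b), a large index requires at least a constant multiple of $N/\ln^2N$ of the numbers $\pm\theta_i$ to lie within $R$ of $m_n$. Among the real points with this property, choose a maximal set $Z$ with mutual distances greater than $2R$. The set $Z$ is deterministic and has $O(\ln^2N)$ elements. At every large index, $\operatorname{dist}(m_n,Z)\le2R$.

Let $n_1$ be the first large index. Let $n_2<n_3<\cdots$ be the later indices that are medium or large, and put $d_j=(\ln N)^{-4j}$. We claim that for each fixed $j$, with probability $1-o(1)$,
$$
\operatorname{dist}(m_{n_j+1},Z)\ge d_j\quad\text{whenever }n_j\text{ exists}. \tag{9}
$$
For $j=1$, Lemma 2(c) bounds the probability of failure by $|Z|\,O(d_1+N^{-1/15})=o(1)$.

Suppose the claim holds for $j$. By Lemma 4, outside an event of probability $o(1)$, any next index $n_{j+1}$ satisfies
$$
\operatorname{dist}(m_{n_{j+1}},Z)\ge d_j-N^{-1/56}\ge d_j/2>2R.
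$$
In particular, $n_{j+1}$ is medium. A normal density at distance $x$ from its mean is at most $1/x$, whatever its variance. By Lemma 2(c), the next step therefore lands within $d_{j+1}$ of $Z$ with probability at most $|Z|\,O(d_{j+1}/d_j+N^{-1/15})=o(1)$. This proves (9). It also shows that for fixed $j$, with probability $1-o(1)$, none of $n_2,\dots,n_j$ is large.

It remains to show that the sequence $n_j$ is short. Fix $\lambda>0$. By Lemma 2(c), the probability that $n_1$ exists and $|\Delta_{n_1}|<\lambda$ is at most $\lambda/\eta+o(1)$. If instead $|\Delta_{n_1}|\ge\lambda$, the running minimum and maximum of $m$ differ by at least $\lambda$ from then on.

At any later medium index the process is not stalled, so $m_n$ is within $3R$ of one of these two extremes. A step toward the other extreme, of length between $3R$ and $\lambda/2$, stalls the process. Since $R=o(w)$, such a step has conditional probability at least $q-o(1)$, where $q=\frac12-Q(\lambda/(2\eta))>0$.

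The probability of a second large index is consequently at most
$$
\lambda/\eta+(1-q)^{j-1}+o(1).
$$
Let $N\to\infty$, then $j\to\infty$, and then $\lambda\to0$. ∎

*Proof of Theorem 3.* Fix $\eta$. Let $\rho$ be the first large index, or $n_*$ if there is none. Apply Lemma 4 with $w=\eta$, once from $S=0$ and once from $S=\min(\rho+1,\zeta)$. Lemma 5 excludes a second large index, and Lemma 3 controls the process after $\zeta$. With probability $1-O(\eta^{1/8})-o(1)$ we obtain
$$
\max_{n\le\rho}|m_n|\le\eta^{1/8}+R,\qquad
\max_{n>\rho}|m_n-m_{\rho+1}|\le\eta^{1/8}+R.
$$
Let $\eta=\eta_N$ tend to zero sufficiently slowly. Both maxima then tend to zero in $\mathbb P_0$-probability. Lemma 2(a) and (5) give the theorem. ∎

### c. Information in the wave

Call an agent *active* if $\rho<n_*$ and she is undecided after round $\rho$. Let $\chi_i$ be the indicator of this event, and set
$$
s=Nt_{\rho+1},\qquad
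p_i=\mathbb P_0(i\text{ decides in round }\rho+1\mid\mathcal G_\rho),\qquad
h_i=\sqrt{N/2}\,(\theta_i-|L_\rho|).
$$
For inactive agents $p_i=v_{i,\rho}=0$. Let $\iota$ be a uniformly chosen agent, independent of everything else.

**Lemma 6.** *In probability,*
$$
v_\rho-\frac{2s}{N}\sum_iI(p_i)\to0, \tag{10}
$$
$$
\frac{\chi_\iota s}{1+\sqrt N\theta_\iota}\to0,\qquad
\chi_\iota s\,\big|p_\iota-Q(h_\iota/\sqrt s)\big|\to0. \tag{11}
$$

*Proof.* We first show that earlier rounds leave a typical agent's evidence nearly Gaussian. Put $x_i=\sqrt{N/2}\,y_i$, so that $x_i(t)$ has variance $Nt$ under $\mathbb P_0$. For real $\xi$, consider the martingale
$$
M_{i,n}=\mathbb E_0[e^{\mathrm i\xi x_i(\tau)}\mid\mathcal G_n].
$$
Round $n+1$ reveals only which of three intervals contains an undecided agent's value $X=x_i(t_{n+1})$. By the Markov property, $M_{i,n+1}$ is the conditional mean of $f(X)$ on that interval, for a function $f$ with Lipschitz constant at most $|\xi|$.

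If $X$ and $X'$ are drawn from two different intervals, then $X-X'$ has constant sign. Therefore
$$
|\mathbb Ef(X)-\mathbb Ef(X')|\le|\xi|\,|\mathbb EX-\mathbb EX'|.
$$
A variance is half the mean squared distance between two independent copies. It follows that $\operatorname{Var}_0(M_{i,n+1}\mid\mathcal G_n)\le\xi^2Nv_{i,n}/2$. Sum over $n<\rho$, average over $i$, and use (6):
$$
\mathbb E_0\big|M_{\iota,\rho}-e^{-C\xi^2/2}\big|^2\le\tfrac12\xi^2\,\mathbb E_0m_\rho^2\to0.
$$
The limit holds because $m_\rho\to0$ in probability and its fourth moment is bounded.

For $t=t_\rho$ and $t=t_{\rho+1}$, the conditional characteristic function of $x_\iota(t)$ given $(\mathcal G_\rho,\iota)$ is $M_{\iota,\rho}\,e^{(C-Nt)\xi^2/2}$. Since $N\delta\to0$, both equal $e^{-s\xi^2/2}+o_P(1)$. Also, (6) and Lemma 2(a) give $\sqrt N\ell_{\iota,\rho}=o_P(1)$.

Now consider a deterministic sequence of histories and active agents along which these errors vanish for all rational $\xi$. Suppose that the conditional fourth moments of $x_i(t_{\rho+1})$ are bounded. Pass to a subsequence on which $s\to s_\infty$ and $h_i$ converges in $[-\infty,\infty]$. We claim that the quantities in (11) vanish along it, and that
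$$
\tfrac N2v_{i,\rho}-sI(p_i)\to0. \tag{12}
$$

If $s_\infty=0$, the conditional second moment tends to zero and the claims are immediate. Otherwise, both conditional laws converge to $\mathcal N(0,s_\infty)$. The agent was undecided after round $\rho$, so the law of $x_i(t_\rho)$ is supported on an interval of length $\sqrt{2N}\theta_i$. This forces $\sqrt N\theta_i\to\infty$.

By (1), her interval of indecision in round $\rho+1$ has the same length. After a reflection if necessary, its lower endpoint tends to $-\infty$ and its upper endpoint is $h_i+o(1)$. Thus $p_i-Q(h_i/\sqrt s)\to0$. If a $\mathcal N(0,s)$ variable is cut at $z\sqrt s$, the variance of its conditional mean is
$$
s\left(\frac{\varphi(z)^2}{Q(z)}+\frac{\varphi(z)^2}{1-Q(z)}\right)=sI(Q(z)). \tag{13}
$$
The fourth-moment bound ensures convergence of the first moments on each interval. It also ensures that intervals of vanishing probability contribute nothing to the variance. This proves (12).

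To return to random histories, place all $N$ on one probability space. Every subsequence has a further subsequence on which the countably many errors above vanish almost surely. The conditional fourth moment has mean at most $3C^2$, so it exceeds $B$ with probability at most $3C^2/B$. Letting $B\to\infty$ proves (11) and (12) in probability for $i=\iota$. The left side of (12) is bounded in $L^2(\mathbb P_0)$, so it also tends to zero in $L^1$. Averaging over $\iota$ gives (10). ∎

### d. No population passes the frontier

*Proof of Theorem 1(i).* Let $u$ be the fraction of active agents. Let $\bar p$ and $\bar I$ be the averages of $p_i$ and $I(p_i)$ over them, with both set to zero if $u=0$. If $b_i$ is the belief with which agent $i$ decides, then
$$
\mathcal A(\tau)-\tfrac12\le\frac1N\sum_i\mathbb E\big[\tfrac12-\psi(b_i);\ T_i\le\tau\big].
$$
By Theorem 3 and Lemma 2(a), all agents who decide by round $\rho+1$ have $b_i=o_P(1)$. All who decide later, but by time $\tau$, have $b_i=\Delta_\rho+o_P(1)$. Both estimates are uniform in $i$. By conditional independence, the latter agents form a fraction at most $u(1-\bar p)+o_P(1)$ of the clique. Lemma 2(d) and (10) now give
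$$
\mathcal A(\tau)-\tfrac12\le\mathbb E\big[u(1-\bar p)F(su\bar I)\big]+o(1). \tag{14}
$$
By Lemma 1, the following inequalities hold pointwise:
$$
\begin{aligned}
u(1-\bar p)F(su\bar I)&\le u\,g(su,\bar p)\le u\,g(su)\le g(su)\\
&\le g(c)(su/c)^\beta\le g(c)\big[1+\beta(su/c-1)\big].
\end{aligned} \tag{15}
$$
Taking $C=c$ gives $su\le c$, and proves the bound on $\mathcal A(c/N)$.

Active agents have $T_i\ge t_{\rho+1}$. Together with Markov's inequality for the decision times, this gives
$$
\mathbb E[su]\le N\bar T,\qquad 1-\bar\varepsilon\le\mathcal A(C/N)+N\bar T/C. \tag{16}
$$
If $\limsup N\bar T\le c$, then (14)–(16) imply $\limsup(\frac12-\bar\varepsilon)\le g(c)+c/C$. Let $C\to\infty$. ∎

## Homogeneous populations

Identical agents cannot control the size of their wave. The next proof turns this observation of Ref. [3] into a bound for every choice of the common threshold $\theta$.

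*Proof of Theorem 2(i).* Let $\kappa$ be the first round with unequal numbers of positive and negative decisions. By reflection symmetry, $L_n=0$ for $n<\kappa$. Through round $\kappa$, every undecided agent has $\ell_{i,n}=0$ and a symmetric conditional law under $\mathbb P_0$.

All decisions in round $\kappa$ have LLRs of the same magnitude, which is at least $\theta$. Thus $|L_\kappa|\ge\theta$, and each remaining agent decides in round $\kappa+1$ with conditional $\mathbb P_0$-probability at least $1/2$.

On $\{\kappa\le\rho\}$ we therefore have $u(1-\bar p)\le1/2+o_P(1)$. On $\{\kappa>\rho\}$ we have $L_\rho=0$, so (11) gives $sp_\iota=o_P(1)$, and hence $su\bar I=o_P(1)$. Since $\bar I\le2/\pi$, the right side of (14) is at most
$$
\tfrac12\,\mathbb EF(2su/\pi)+o(1)\le\tfrac12F(2c/\pi)+o(1).
$$
Here we used concavity of $F$ and (16). Letting $C\to\infty$ in (16) gives the stated bound. It exceeds $\mathcal E(c)$ because $p_c\ne1/2$. ∎

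## Heterogeneous populations

### a. Dichotomous threshold distribution

In profile (3), the first decision moves the majority's beliefs to an average distance of $z_c$ standard deviations from their threshold. A fraction $p_c$ then follows.

*Proof of Theorem 1(ii).* Take $C=2c$, and put $K=\lceil N/\ln N\rceil$, $\sigma=\sqrt{2c/N}$, and $a=\sqrt{2\ln N}$. Then $\theta_{\min}=\sigma a$ and $\theta_{\max}=\sigma(a+z_c)$. Call an event *negligible* if its $\mathbb P_0$-probability is $O((\ln N)^{-k})$ for every $k$. By (5), its $\mathbb P$-probability satisfies the same bounds.

*The first decision.* Until someone decides, silence is uninformative by symmetry. Let $t'$ be the first multiple of $\delta$ for which $a'=\theta_{\min}/\sqrt{2t'}$ satisfies $2KQ(a')\ge\ln N$. Then $2KQ(a')\sim\ln N$, $a'\sim a$, and $Nt'\to c$. The probability that nobody decides by $t'$ is at most $(1-2Q(a'))^K\le1/N$.

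By the reflection principle, the probability that any $|y_i|$ reaches $\theta_{\max}$ by time $t'$ is at most
$$
4NQ\big(a'(1+z_c/a)\big)\le4NQ(a')e^{-z_ca'^2/a}
=O(\ln^2N)\,e^{-(z_c+o(1))\sqrt{2\ln N}}.
$$
This is negligible. For fixed $\gamma\in(0,1)$, a decision before time $\gamma c/N$ is also negligible, since its probability is at most $4NQ(a/\sqrt\gamma)$.

We next exclude ties and large overshoots. Let $\omega$ be the largest absolute increment of any $y_i$ over one sampling step in $[0,\tau]$. Gaussian tail bounds, uniform in $\delta\le N^{-2}$, show that $\mathbb P_0(\omega>N^{-9/10})$ decays faster than any power of $N$. They also give $\mathbb E_0\omega=O(N^{-9/10})$.

Let $f_k$ be the probability that an isolated agent with threshold $\theta_{\min}$ decides at time $k\delta\le t'$. For $t\le t'$, the density of $y_i(t)$ outside $(-\theta_{\min},\theta_{\min})$ is at most $a'\varphi(a')/\theta_{\min}=N^{-1/2+o(1)}$. Hence
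$$
\max_kf_k\le N^{-7/5+o(1)},\qquad \sum_kf_k\le4Q(a')=N^{-1+o(1)}.
$$
The probability that two such agents tie for the first decision by $t'$ is at most $K^2\sum_kf_k^2\le N^{-2/5+o(1)}$.

Let $\kappa$ be the round of the first decision. Outside a negligible event, it is made by one agent $j$ with threshold $\theta_{\min}$, the history is regular, and $\mathbb E_0[\omega\mid\mathcal G_\kappa]\le N^{-4/5}$. Her overshoot is at most $\omega$, so $|m_{j,\kappa}|=\theta_{\min}+O(N^{-4/5})$. Lemma 2(a) gives
$$
|L_\kappa|=\theta_{\min}+o(\sigma).
$$
Moreover, $s=Nt_\kappa$ tends to $c$ in probability, and lies in $[c/2,Nt']$ outside a negligible event.

*The two waves.* Each remaining path has been conditioned on an event of probability $1-o(1)$. An agent with threshold $\theta_{\max}$ therefore follows in round $\kappa+1$ with probability $p+o(1)$, where $p=Q(z_c\sqrt{c/s})$. The low-threshold agents contribute $O(K/N)$ to $v_\kappa$. By (13),
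$$
v_\kappa=2sI(p)+o(1).
$$
Outside a negligible event, $p$ and $v_\kappa$ are bounded away from zero. Lemma 2(c) then shows that $|m_{\kappa+1}|>\theta_{\max}+R$ outside another negligible event. The event that nobody follows is negligible too. By Lemma 2(a), all remaining agents thus decide in round $\kappa+2$, still at time $t_\kappa\le t'$.

A fraction $p_c+o_P(1)$ has decided with beliefs $o_P(1)$. The others have decided with beliefs $\Delta_\kappa+o_P(1)$. Since $v_\kappa\to2cI(p_c)$ in probability, Lemma 2(d) gives $\bar\varepsilon\to\mathcal E(c)$ and the claim about $\mathcal A(c'/N)$.

*The mean time.* We must check that the exceptional events cause little delay. Fix the hypothesis and all paths other than $y_i$. As long as agent $i$ is undecided, her evidence must lie at each sampling time in a prescribed interval of length $2\theta_i$.

Choose a multiple $D$ of $\delta$ in $[4\theta_{\max}^2,5\theta_{\max}^2]$. A normal increment of variance $2D$ lands in any interval of length $2\theta_i$ with probability less than $1/2$. Hence $\mathbb P(T_i>kD)\le2^{-k}$, and $(\mathbb E\,T_i^2)^{1/2}=O(N^{-1}\ln N)$. By Cauchy–Schwarz, negligible events contribute $o(1/N)$ to $\mathbb E\,T_i$. Therefore $N\bar T\to c$. ∎

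### b. Other threshold distributions

*Proof of Theorem 2(ii).* Statements (11) and (14) hold under $\mathbb P$ for every fixed $C$. They therefore hold for some $C=C_N$ that tends to infinity sufficiently slowly. Make this choice.

By (14), (16), and $\bar\varepsilon\to\mathcal E(c)$, the first expression in (15) has mean at least $g(c)-o(1)$. The last has mean at most $g(c)+o(1)$. Every gap in (15) thus tends to zero in probability. Reading the inequalities from right to left, we obtain
$$
su\to c,\qquad u\to1,\qquad \bar p\to p_c,\qquad I(\bar p)-\bar I\to0.
$$
The last difference is the average over active agents of
$$
I(\bar p)+I'(\bar p)(p_i-\bar p)-I(p_i).
$$
Strict concavity of $I$ therefore forces $p_\iota\to p_c$ in probability. By (11), $\sqrt N\theta_\iota\to\infty$ and $h_\iota\to z_c\sqrt c$.

If $\iota'$ is a second, independently chosen agent, it follows that $\sqrt N(\theta_\iota-\theta_{\iota'})\to0$ in probability. This statement involves only the deterministic profile. Taking $\hat\theta_N$ to be a median threshold completes the proof. ∎

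*Proof of Theorem 2(iii).* Fix $C$. We claim that $su\bar I\to0$ in probability. If not, there is $\alpha>0$ such that $\mathbb P(sI(p_\iota)\ge\alpha)\ge\alpha$ along a subsequence.

On this event the agent is active, $s\ge\alpha$, and $p_\iota$ is bounded away from $0$ and $1$. By (11), apart from an event of probability $o(1)$, the quantity $h_\iota$ is bounded and $\sqrt N\theta_\iota\to\infty$. Thus $|L_\rho|/\theta_\iota\to1$ on this event.

By Jensen's inequality, the event holds for two independently chosen agents $\iota,\iota'$ with probability at least $\alpha^2$. So $\theta_\iota/\theta_{\iota'}$ is within $o(1)$ of $1$ with probability at least $\alpha^2-o(1)$. But this ratio converges in law to a ratio of independent atomless variables, which has no atom at $1$. This contradiction proves the claim.

Now (14) gives $\limsup\mathcal A(C/N)\le1/2$ for every $C$. By (16), $\bar\varepsilon\to1/2$. ∎

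## Conclusion

At a fixed error rate, the fastest large cliques with constant, known thresholds learn from one wave. Diversity serves to set the size of that wave. Strict concavity of $I$ explains why its members should be drawn from the whole population. If a hasty fraction $2p$ splits evenly while everyone else watches, a fraction $p$ decides and the information per member of the clique is $4p/\pi$. If everyone instead joins with probability $p$, the same number of decisions yields $I(p)\sim2p\ln(1/p)$ for small $p$.

The model, the self-correcting second wave, and the benefit of a hasty minority are due to Karamched *et al.* [3,5]. Bate, Pilgrim, and Mann [7] studied identical agents in finite groups and showed that waves often leave some agents undecided. Kilpatrick [8] computed speed-accuracy frontiers within a two-parameter family of rules for collective escape. Linn *et al.* [9] analyzed heterogeneous agents who do not interact, and Refs. [10,11] optimized thresholds under prescribed, non-Bayesian coupling. To our knowledge, no earlier work determines the frontier over all threshold profiles of the Bayesian clique, or the structure of its optimizers.

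Several ingredients have older counterparts. Gaps between thresholds halt cascades in Granovetter's model [12], and public learning stops in informational cascades [13]. Information also arrives in bursts in strategic timing games [14,15]. Transmitting only extreme observations is the principle behind censoring sensors [16]. The use of a reference measure in (5) and Lemma 2(d) follows Le Cam's theory of contiguity [17].

Our results are asymptotic, and the ratio of the thresholds in (3) approaches one slowly. They do not conflict with the benefits of broad distributions simulated at finite $N$ in Ref. [3]. We take $N\to\infty$ before $\varepsilon\to0$, so richer hierarchies may still help when the error must decrease rapidly with $N$. Time-dependent or unknown thresholds, unequal evidence rates, and correlated evidence are not covered. The frontier (2) gives a benchmark against which their effects can be measured.
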